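# Beyond Known Certificates: The Exact Cost of Trusting an Improving Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-fidelity bandits with improving proxies, cheap queries suffice for logarithmic regret when the learner is given a vanishing bound on the proxy's mismatch. Lu et al. (2026) left open whether this bound can be estimated from data. We settle the question for proxies trained by stochastic gradient descent on hidden calibration data. After $n$ queries such a proxy has mismatch of order $\sigma n^{-r}$, where $0<r\le 1/2$ and the scale $\sigma$ is unknown. Among policies whose guarantees depend polynomially on $\sigma$, we find the optimal Gaussian regret with its exact leading constant. For budget $\Lambda$ and expensive high fidelity, it has order $(\log\Lambda)^{3/(3-4r)}$ when $r<1/2$, and for $r=1/2$ it is

$$
(1+o(1))\,\frac{32}{27}\sum_{k\ne k^\star}\frac{(\log\Lambda)^3}{\Delta_k(\log\log\Lambda)^2}.
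$$

The lower bound holds on every instance, including those whose proxies are exact. Proxies that improve faster are therefore more expensive to trust. The same exponent is optimal under arbitrary symmetric sub-Gaussian calibration noise when only a lower bound on the learning rate is known.

## 1 Introduction

A multi-fidelity bandit lets the learner evaluate an arm through an accurate, costly source or through a cheap, biased one (Kandasamy et al., 2016). The cheap source is useful because its bias has a known bound. An arm that still looks poor after correcting for that bound can be discarded without further expense.

Lu et al. (2026) extended this model to proxies that are calibrated as they are used, such as learned simulators and LLM judges. Their algorithms receive a certificate $U_k(n)$ that bounds the cumulative mismatch of arm $k$, and their experiments use mismatch decaying like $n^{-r}$. They list estimating the bound from data as an open direction. The difficulty is a natural one. The exponent $r$ can be read from the training schedule, but the constant in front depends on calibration data that the learner may never see.

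We study this situation directly. Each low-fidelity query triggers one gradient step on a hidden, noisy calibration sample. The learner knows the schedule, or a lower bound on it, and knows nothing about the size of the calibration noise.

Suppose the proxy of an arm has stayed steady and low for a long time. It may have converged. It may instead be trained on very noisy data that happened to hold it away from a high target. Evidence against the second explanation comes only from watching the proxy fail to move, and a proxy with rapidly shrinking steps has few chances to move. We show that this evidence grows like $n^{1-4r/3}$, up to a logarithm at $r=1/2$. Because the growth is sublinear, cheap queries can no longer deliver logarithmic regret.

**Contributions.**

1. Section 3 formulates trained proxies, which generate power-law mismatch without revealing its scale.
2. Section 4 gives an optimistic policy that uses no certificate and escalates each arm at most once.
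3. Section 5.1 proves an instance-wise lower bound and shows that this policy attains it, including the constant. The result also locates the cost ratio below which a self-certified proxy gives no first-order benefit.
4. Section 5.2 shows that the exponent persists without Gaussian noise or exact knowledge of the schedule, and that knowing only the shape of the certificate is of no use.

## 2 Related Work

**Multi-fidelity bandits and improving sources.** Known bias bounds underlie the static theory (Kandasamy et al., 2016; Wang et al., 2023; Poiani et al., 2024). Known envelopes play the same role for improving sources (Latypov et al., 2025; Lu et al., 2026). Fiegel et al. (2020) adapt to an unknown bias function in black-box optimization, where the criterion is simple regret. Cheung and Lyu (2024) show that biased offline data cannot safely help without a bias bound, and our Proposition 5.5 rests on the same idea.

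**Bandits with unknown scale.** For directly observed Gaussian rewards, an unknown variance changes only the constant in front of the logarithm (Burnetas and Katehakis, 1996; Cowan et al., 2018). Over all sub-Gaussian laws, consistent policies need superlogarithmic regret, but the excess can be arbitrarily small (Ashutosh et al., 2021). Our Gaussian model is parametric, yet its unknown scale changes the power of the logarithm.

**Inference from gradient iterates.** Averaged iterates can be more accurate than individual ones (Polyak and Juditsky, 1992), and batch means turn them into confidence intervals (Chen et al., 2020; Zhu and Dong, 2021). Belomestny et al. (2026) give lower bounds for such inference. Here the iterates are seen through noise, and the error probability must be close to $1/\Lambda$. The likelihood resembles that of a diffusion with measurement error (Gloter and Jacod, 2001).

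We use three existing tools: the change of measure of Lai and Robbins (1985), mixture likelihood ratios (Robbins, 1970; Wasserman et al., 2020), and confidence bounds from median-unbiased batches (see Kuchibhotla et al., 2024).

## 3 Problem Setup

We use the protocol and regret of Lu et al. (2026). Arm $k\in[K]$ has target mean $\mu_k\in(0,1)$. The best arm $k^\star$ is unique, with mean $\mu^\star$. The gaps are $\Delta_k=\mu^\star-\mu_k$, and $\Delta_{\min}$ is the smallest positive gap. The $i$-th high-fidelity query and the $\tau$-th low-fidelity query of arm $k$ return

$$
X_{k,i}=\mu_k+\eta'_{k,i},\qquad Y_{k,\tau}=\nu_k(\tau)+\eta_{k,\tau},
$$

where the noises are centered and 1-sub-Gaussian.

The budget is $\Lambda$, and we write $\ell=\log\Lambda\ge3$. A low-fidelity query costs 1 and a high-fidelity query costs $\kappa\in[1,\sqrt\Lambda]$, which may depend on $\Lambda$. The run ends at the first query that the remaining budget cannot cover. With final query counts $N_k^{(L)}$ and $N_k^{(H)}$, the regret is

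$$
R(\Lambda)=\sum_k\Delta_k\bigl(N_k^{(L)}+\kappa N_k^{(H)}\bigr).
$$

Fix a known $r\in(0,1/2]$, and set $h_\tau=(\tau+1)^{-2r}$ and $a_\tau=1-h_\tau$ for $\tau\ge0$.

**Assumption 3.1 (Trained proxy).** Each proxy starts at an unknown $\nu_k(1)\in[0,1]$ and follows

$$
\nu_k(\tau+1)=(1-g_{k,\tau})\,\nu_k(\tau)+g_{k,\tau}\,(\mu_k+\xi_{k,\tau}).
$$

The steps are deterministic and satisfy $h_\tau\le g_{k,\tau}\le\min\{1,\chi h_\tau\}$ for an unknown $\chi\ge1$. The calibration errors $\xi_{k,\tau}$ are unobserved, symmetric and $\sigma_k$-sub-Gaussian for an unknown $\sigma_k\ge0$. All noise variables are independent.

An instance is *Gaussian* if $g_{k,\tau}=h_\tau$, $\xi_{k,\tau}\sim N(0,\sigma_k^2)$, and the observation noises are standard normal.

**Remark 3.2 (Relation to mismatch certificates).** The update is a stochastic gradient step for squared loss. In a Gaussian instance, $\mathbb E(\nu_k(\tau)-\mu_k)^2\le\tau^{-2}+\sigma_k^2\tau^{-2r}$; see the proof of Lemma B.1. The expected cumulative mismatch is thus $O(\sigma_kn^{1-r}+\log(n+1))$, the power law of Lu et al. For $r=1/2$, the value in their main synthetic experiments, the proxy is a running mean of calibration samples.

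**Definition 3.3 (Polynomial consistency).** A policy is *polynomially consistent* on a class of instances if, for every $\alpha>0$, there is a $C$ such that

$$
\mathbb ER(\Lambda)\le\bigl(2+\max_k\sigma_k+1/\Delta_{\min}\bigr)^{C}\Lambda^{\alpha}
$$

for all budgets and all instances in the class.

Any finite-budget bound that is polynomial in the scale, the inverse gaps and $\log\Lambda$ qualifies. Some uniformity in $\sigma_k$ is essential. Without it, a policy could replace $\sigma_k$ by a slowly growing guess, as in Ashutosh et al. (2021), and promise nothing until the guess overtakes the truth.

## 4 Algorithm

Our policy for Gaussian instances, Self-Certifying UCB, selects arms optimistically and escalates each arm at most once, like the TACC algorithm of Lu et al. It differs in the index and in the escalation time.

### 4.1 Confidence bounds

Consider one arm with $n+1$ low-fidelity and $m$ high-fidelity samples, and drop the subscript $k$. Undoing the gradient steps gives

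$$
W_\tau:=\frac{Y_{\tau+1}-a_\tau Y_\tau}{h_\tau},\qquad 1\le\tau\le n.
$$

Write this as $W=DY$, where $D$ is $n\times(n+1)$ and $D\mathbf 1=\mathbf 1$. Put $M=DD^\top$ and $\Sigma_s=M+s^2I$. In a Gaussian instance,

$$
W=\mu\mathbf 1+\xi+D\eta\sim N(\mu\mathbf 1,\Sigma_\sigma),
$$

whatever the initial value of the proxy.

Let $\mathcal L(\theta,s)$ be the joint density of $W$ and $X_1,\dots,X_m$ when the target is $\theta$ and the scale is $s$. Let $\bar{\mathcal L}=\int\mathcal L(\theta,0)\varphi(\theta)\,d\theta$, where $\varphi$ is the standard normal density. The index is the largest target that some scale can still explain:

$$
\mathrm{UCB}=\sup\Bigl\{\theta:\ \mathcal L(\theta,s)>\frac{\bar{\mathcal L}}{\Lambda(n+m+1)^4}\ \text{ for some }s\ge0\Bigr\}.\tag{1}
$$

The supremum of the empty set is $-\infty$.

### 4.2 Arm and fidelity selection

Let $p=3/(3-4r)\in(1,3]$. The costs of ruling out an arm of gap $\Delta$ with a single fidelity will turn out to be

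$$
c_H(\Delta)=\frac{2\kappa\ell}{\Delta^2},\qquad
c_L(\Delta)=
\begin{cases}
\Bigl(\dfrac{128(1-2r)^2\,\ell^3}{27\,\Delta^2}\Bigr)^{1/(3-4r)},& r<1/2,\\[3mm]
\dfrac{32\,\ell^3}{27\,\Delta^2(\log\ell)^2},& r=1/2.
\end{cases}
$$

Collecting a fraction $u$ of the evidence from the proxy leads to

$$
c^\star(\Delta)=\min_{0\le u\le1}\bigl\{u^p\,c_L(\Delta)+(1-u)\,c_H(\Delta)\bigr\}.\tag{2}
$$

The minimizer is $u(\Delta)=\min\{1,(c_H/(p\,c_L))^{1/(p-1)}\}$, and $c^\star\ge2^{-p}\min\{c_L,c_H\}$.

**Algorithm 1 (Self-Certifying UCB).**

1. Query each arm $\lceil\sqrt\ell\rceil+1$ times at low fidelity. Compute $\hat\mu_k=\mathbf 1^\top\Sigma_1^{-1}W/\mathbf 1^\top\Sigma_1^{-1}\mathbf 1$ from these samples.
2. Let $\hat\Delta_k$ be $\max_j\hat\mu_j-\hat\mu_k$ clipped to $[1/\ell,1]$, and let $\hat u_k=u(\hat\Delta_k)$.
3. Set $\hat n_k=\hat u_k^p\,c_L(\hat\Delta_k)$ if $\hat u_k<1$, and $\hat n_k=\infty$ otherwise.
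4. In each later round, select an arm maximizing (1). Query it at low fidelity if its low-fidelity count is below $\hat n_k$, and at high fidelity otherwise.

## 5 Theoretical Result

Asymptotic statements fix $K$, $r$ and the instance, and let $\Lambda\to\infty$. They hold for any dependence of $\kappa\in[1,\sqrt\Lambda]$ on $\Lambda$.

### 5.1 Main result

**Theorem 5.1 (Optimal regret without a certificate).**

(a) Every policy that is polynomially consistent on Gaussian instances satisfies, on every Gaussian instance,

$$
\mathbb ER(\Lambda)\ge(1-o(1))\sum_{k\ne k^\star}\Delta_k\,c^\star(\Delta_k).
$$

(b) Algorithm 1 is polynomially consistent on Gaussian instances, and on each of them

$$
\mathbb ER(\Lambda)\le(1+o(1))\sum_{k\ne k^\star}\Delta_k\,c^\star(\Delta_k).
$$

**Proof sketch.** Raise an arm's target by $\Delta$ and its calibration noise to a large level $s$. After $n$ proxy queries, the divergence from the true instance is asymptotically

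$$
\frac{s\,\tilde\Gamma_n}{4}+\frac{n\Delta^2}{2s^2},
$$

where $\tilde\Gamma_n$ is an effective sum of step sizes. The first term is the evidence from the missing fluctuations, and the second is the evidence from the missing drift. The hardest $s$ leaves $\frac38(4n\Delta^2\tilde\Gamma_n^2)^{1/3}$, which reaches $\ell$ at $n\sim c_L(\Delta)$. Each high-fidelity query adds $\Delta^2/2$, and this gives (2). The index (1) collects the same evidence against all $s$ simultaneously. Appendix B contains the full proof.

Let $\kappa_r=\ell^{4r/(3-4r)}$ for $r<1/2$, and let $\kappa_{1/2}=(\ell/\log\ell)^2$. Since $c_H/c_L\asymp\kappa/\kappa_r$, formula (2) has two limiting regimes.

**Corollary 5.2 (Cost regimes).** If $\kappa/\kappa_r\to\infty$, the optimal regret is $(1+o(1))\sum_{k\ne k^\star}\Delta_kc_L(\Delta_k)$. If $\kappa/\kappa_r\to0$, it is $(1+o(1))\sum_{k\ne k^\star}2\kappa\ell/\Delta_k$, which is the optimal regret with no proxy at all.

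When $\kappa\asymp\kappa_r$, the optimal allocation can give both fidelities a constant share. For $r<1/2$ and $u(\Delta)<1$, the escalation time $u^pc_L$ is a constant multiple of $\kappa^{3/(4r)}\Delta^{-1/r}$. It therefore depends on the budget only through $\kappa$.

**Remark 5.3 (Comparison with a known scale).** The estimator in step 1 is unbiased and Gaussian. By Lemma B.1(c), its variance after $n+1$ samples is at most $292(1+\sigma_k^2)/n$. If $\sigma_k$ were known, ordinary UCB with this estimator would have regret $O(\sum_{k\ne k^\star}(1+\sigma_k^2)\ell/\Delta_k)$ without any high-fidelity query. Not knowing the scale thus multiplies the regret by at least order $\min\{\kappa,\kappa_r\}$. This holds even when $\sigma_k=0$ and $\nu_k(\tau)=\mu_k$ for all $k$ and $\tau$.

### 5.2 Role of the assumptions

The exponent $p$ depends neither on Gaussian noise nor on exact knowledge of the steps.

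**Theorem 5.4 (Unknown steps and noise law).**

(a) There is a policy that uses only $K,r,\kappa,\Lambda$ and satisfies, under Assumption 3.1 and for every budget,

$$
\mathbb ER(\Lambda)\le C\sum_{k\ne k^\star}\Delta_k\min\Bigl\{\frac{\chi^4(1+\sigma_k^2)\,\ell}{\Delta_k^2}+\Bigl(\frac{\ell^3}{\Delta_k^2}\Bigr)^{1/(3-4r)},\ \frac{\kappa\ell}{\Delta_k^2}\Bigr\},
$$

where $C$ is an absolute constant.

(b) Every policy that is polynomially consistent on all instances of Assumption 3.1 with $\chi=1$ has regret $\Omega(\min\{\ell^p,\kappa\ell\})$ on every Gaussian instance.

The policy in (a) is polynomially consistent on the class in (b), so the two parts match for every $r\in(0,1/2]$.

Part (a) also improves the dependence on the gaps. Given $U_k(n)=\sigma_kn^{1-r}$, the low-fidelity certification cost in Appendix C of Lu et al. is at least of order $(\sigma_k/\Delta_k)^{1/r}$. For trained proxies, part (a) replaces the exponent $1/r$ by 2 and does not need $\sigma_k$.

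Some knowledge of how the proxy improves is necessary.

**Proposition 5.5 (The decay rate alone does not help).** Consider standard normal noise and all deterministic trajectories in $[0,1]$ with $\sum_{\tau\le n}|\nu_k(\tau)-\mu_k|\le\sigma_kn^{1-r}$ for every $n$. If $\kappa=\Lambda^{o(1)}$, every policy that is polynomially consistent on this class has regret at least $(1-o(1))\sum_{k\ne k^\star}2\kappa\ell/\Delta_k$ on each of its instances.

## 6 Conclusion

The known mismatch certificate of Lu et al. can be dropped for trained proxies, and Theorem 5.1 gives the exact cost of dropping it. At a fixed cost ratio, the proxy loses all of its first-order value. When high fidelity is sufficiently expensive, the proxy can certify itself, and the exponent of $\log\Lambda$ in the regret rises from 1 to 3 as $r$ rises from 0 to $1/2$.

**Limitations.** The exact constant is asymptotic and is proved only for Gaussian instances with fixed gaps. The upper bounds require linear, arm-local updates, symmetric calibration errors and a known lower bound on the steps. They do not cover a persistent residual bias.

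## Appendix A. Notations

All samples are indexed by query counts, so we regard them as drawn before the run. The following quantities depend on $n$.

| Symbol | Definition |
|---|---|
| $\omega_1,\dots,\omega_n$ | eigenvalues of $M$, all positive |
| $y_j(s)$ | $s^2/(\omega_j+s^2)$ |
| $F(s)$ | $\log\det\Sigma_s-\log\det M=-\sum_j\log(1-y_j(s))$ |
| $\Psi(s)$ | $\frac12\bigl(F(s)-\sum_jy_j(s)\bigr)$ |
| $Q(s)$ | $\mathbf 1^\top\Sigma_s^{-1}\mathbf 1$ |
| $J_n(\Delta)$ | $\inf_{s\ge1}\{\Psi(s)+\Delta^2Q(s)/2\}$ |
| $\Gamma_n$ | $\sum_{\tau=1}^nh_\tau$ |
| $\tilde\Gamma_n$ | $\Gamma_n$ if $r<1/2$, and $\frac23\Gamma_n$ if $r=1/2$ |
| $\bar s_n$ | $(n/\tilde\Gamma_n)^{1/3}$ |
| $\bar J_n$ | $\bar s_n\tilde\Gamma_n=n/\bar s_n^2=(n\tilde\Gamma_n^2)^{1/3}$ |

The function $\Psi$ increases and $Q$ decreases. Since $-\log(1-y)-y\ge y^2/2$, we have $\sum_jy_j^2\le4\Psi$. The steps satisfy $h_1\ge1/2$ and

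$$
0\le\frac1{h_\tau}-\frac1{h_{\tau-1}}\le1,\qquad a_\tau h_{\tau-1}\le h_\tau,\qquad\prod_{i=1}^{\tau}a_i\le\frac1{\tau+1}.\tag{3}
$$

## Appendix B. Additional Proof Details

### B.1 The information in a trained proxy

**Lemma B.1.** Let $n\ge1$, $s\ge1$ and $0<\varepsilon<1$.

(a) $\sum_{\tau=1}^n\log(1+(s-1)h_\tau)-1\le F(s)\le\sum_{\tau=1}^n\log(1+sh_\tau+s^2h_\tau^2)\le2s\Gamma_n$.

(b) $\operatorname{tr}M^{-1}\le\Gamma_n$, and $F$ is $4\Gamma_n$-Lipschitz on $[0,\infty)$.

(c) $Q(0)\le n+1$, and $\dfrac{(1-\varepsilon)^2n}{s^2+18/\varepsilon^2}\le Q(s)\le\dfrac n{s^2}$.

*Proof.* (a) Let $G=\operatorname{diag}(h_1,\dots,h_n)$. The matrix $G\Sigma_sG$ is tridiagonal, with diagonal entries $1+a_\tau^2+s^2h_\tau^2$ and entry $-a_\tau$ in position $(\tau-1,\tau)$. Gaussian elimination gives $\det(G\Sigma_sG)=\prod_\tau(1+P_\tau)$, where $P_\tau$ follows the Kalman recursion

$$
P_\tau=a_\tau^2q_{\tau-1}+s^2h_\tau^2,\qquad q_\tau=\frac{P_\tau}{1+P_\tau},\qquad q_0=1.
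$$

With $s$ replaced by 0, (3) gives $P_\tau\le(\tau+1)^{-2}$. Hence

$$
0\le\log\det(GMG)\le1.\tag{4}
$$

For the upper bound we show $q_\tau\le sh_\tau$ by induction. This holds at $\tau=0$. Writing $x=sh_\tau$, the induction hypothesis and (3) give $P_\tau\le x+x^2$. Therefore $q_\tau\le(x+x^2)/(1+x+x^2)\le x$.

For the lower bound we show $P_\tau\ge(s-1)h_\tau$. At $\tau=1$ we have $P_1\ge s^2h_1/2\ge(s-1)h_1$. For $\tau\ge2$, put $z=(s-1)h_\tau$. Then $P_{\tau-1}\ge z$, so

$$
P_\tau\ge(1-2h_\tau)\frac z{1+z}+(z+h_\tau)^2\ge z-z^2-2h_\tau z+(z+h_\tau)^2\ge z.
$$

These two bounds, (4), and $\log(1+x+x^2)\le2x$ prove (a).

(b) Let $A$ be the $(n+1)\times n$ matrix that maps $\xi$ to the sequence $e_1=0$, $e_{\tau+1}=a_\tau e_\tau+h_\tau\xi_\tau$. By induction and (3), its rows satisfy

$$
\|A_{\tau+1}\|^2=a_\tau^2\|A_\tau\|^2+h_\tau^2\le a_\tau h_\tau+h_\tau^2=h_\tau.\tag{5}
$$

Since $DA=I$, the matrix $D^\top M^{-1}$ is the image of $A$ under the orthogonal projection $D^\top M^{-1}D$. Thus

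$$
\operatorname{tr}M^{-1}=\|D^\top M^{-1}\|_F^2\le\|A\|_F^2\le\Gamma_n.
$$

Next, $F'(s)=2\sum_jy_j(s)/s$. This is at most $2F(s)/s\le4\Gamma_n$ for $s\ge1$, and at most $2\operatorname{tr}M^{-1}$ for $s\le1$.

(c) The same projection and $D\mathbf 1=\mathbf 1$ give $Q(0)\le n+1$. The upper bound on $Q(s)$ follows from $\Sigma_s\succeq s^2I$.

For $w\in\mathbb R^n$, set $w_0=w_{n+1}=0$. Then $(D^\top w)_\tau=w_{\tau-1}/h_{\tau-1}-w_\tau(1/h_\tau-1)$, so (3) gives

$$
|(D^\top w)_\tau|\le\frac{|w_\tau-w_{\tau-1}|}{h_{\tau-1}}+|w_\tau|.\tag{6}
$$

Take $w_\tau=\min\{1,(n+1-\tau)/(\varepsilon n)\}$ for $1\le\tau\le n$. Each coordinate in (6) is at most $3/\varepsilon$, so $w^\top\Sigma_sw\le n(s^2+18/\varepsilon^2)$. Also $\mathbf 1^\top w\ge(1-\varepsilon)n$. Cauchy–Schwarz gives $Q(s)\ge(\mathbf 1^\top w)^2/w^\top\Sigma_sw$. ∎

**Lemma B.2.** For fixed $x,\Delta>0$, as $n\to\infty$,

$$
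\frac{\Psi(x\bar s_n)}{\bar J_n}\to\frac x4,\qquad\frac{Q(x\bar s_n)}{\bar J_n}\to\frac1{x^2},\qquad\frac{J_n(\Delta)}{\bar J_n}\to\frac38(4\Delta^2)^{1/3}.
$$

In particular, if $n\sim u^pc_L(\Delta)$ for a fixed $u>0$, then $J_n(\Delta)\sim u\ell$.

*Proof.* Put $s=x\bar s_n$, fix $\varepsilon\in(0,1)$, and let $\tau_0=\lceil(s/\varepsilon)^{1/(2r)}\rceil$. Then $\tau_0\asymp n^{1/3}$ for $r<1/2$, and $\tau_0\asymp(n/\log n)^{1/3}$ for $r=1/2$. In both cases $\tau_0=o(\bar J_n)$ and $\sum_{\tau_0<\tau\le n}h_\tau\sim\tilde\Gamma_n$.

Consider the two sums in Lemma B.1(a). Their terms with $\tau\le\tau_0$ are nonnegative and total at most $2\sum_{\tau\le\tau_0}\log(1+\tau_0/\tau)=O(\tau_0)$. For $\tau>\tau_0$ we have $sh_\tau\le\varepsilon$, so each term is $(1+O(\varepsilon)+o(1))sh_\tau$. As $\varepsilon$ is arbitrary, $F(x\bar s_n)/\bar J_n\to x$.

The functions $t\mapsto F(e^t\bar s_n)/\bar J_n$ are convex and converge to $e^t$, so their derivatives converge too. This says that $2\sum_jy_j(x\bar s_n)/\bar J_n\to x$, which gives the limit for $\Psi$. The limit for $Q$ follows from Lemma B.1(c).

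By monotonicity, both limits are locally uniform in $x$, and the infimum defining $J_n$ can be restricted to a fixed compact range of $x$ in $(0,\infty)$. The function $x/4+\Delta^2/(2x^2)$ is minimized at $x=(4\Delta^2)^{1/3}$, where it equals $3x/8$.

For the last claim, substitute $\tilde\Gamma_n\sim n^{1-2r}/(1-2r)$ if $r<1/2$, and $\tilde\Gamma_n\sim\frac23\log n\sim2\log\ell$ if $r=1/2$. ∎

### B.2 Lower bounds

Let $Z$ be the log-likelihood ratio of $N(0,\Sigma)$ to $N(\delta,\Sigma')$, where $0\prec\Sigma\preceq\Sigma'$. Let $\rho_j\in(0,1]$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. Under the first law,

$$
\mathbb EZ=\tfrac12\sum_j(\rho_j-1-\log\rho_j)+\tfrac12\delta^\top\Sigma'^{-1}\delta,\qquad\operatorname{Var}Z\le2\,\mathbb EZ.\tag{7}
$$

To see this, diagonalize both matrices simultaneously. Then $Z$ is a sum of independent terms $\frac12[-\log\rho_j-z_j^2+(\sqrt{\rho_j}z_j-\beta_j)^2]$, with $z_j$ standard normal and $\sum_j\beta_j^2=\delta^\top\Sigma'^{-1}\delta$. The $j$-th term has variance $\frac12(1-\rho_j)^2+\rho_j\beta_j^2$, which is at most twice its mean.

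**Lemma B.3 (Change of measure).** Fix an instance and a suboptimal arm $k$, and let $n,m\le\Lambda^{o(1)}$. Consider an alternative that differs only in arm $k$, where it has target $\mu^\star+1/\ell$ and scale at most $\Lambda^{o(1)}$. Let $Z$ be the log-likelihood ratio of the first $n+1$ low-fidelity and $m$ high-fidelity samples of that arm. Suppose that, for large $\Lambda$, $\operatorname{Var}Z\le2\mathbb EZ$ and $\mathbb EZ\le b\ell$ with a fixed $b<1$.

If a policy is polynomially consistent on a class containing the instance and these alternatives, then $\mathbb P(N_k^{(L)}\le n,\ N_k^{(H)}\le m)\to0$.

*Proof.* Call the event $\mathcal A$. It is determined by those samples, the samples of the other arms and the policy's randomness. On $\mathcal A$, the other arms receive at least $\Lambda-\kappa-n-\kappa m\ge\Lambda/2$ of the budget. Under the alternative, each of them has gap at least $1/\ell$. Polynomial consistency therefore gives $\mathbb P'(\mathcal A)\le\Lambda^{-1+o(1)}$. For $b<b'<1$,

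$$
\mathbb P(\mathcal A)\le\mathbb P(Z>b'\ell)+\Lambda^{b'}\mathbb P'(\mathcal A).
$$

The first term vanishes by Chebyshev's inequality, and the second vanishes by the bound above. ∎

In the next three proofs, fix a suboptimal arm $k$ and write $\Delta=\Delta_k$, $\sigma=\sigma_k$ and $d=\Delta+1/\ell$. For large $\Lambda$, the alternative target $\mu_k+d$ lies in $(0,1)$.

**Proof of Theorem 5.1(a).** Fix $u,v>0$ with $u+v<1$, and set

$$
n=\lceil u^pc_L(\Delta)\rceil,\qquad m=\lceil2v\ell/\Delta^2\rceil,\qquad s=(4\Delta^2)^{1/3}\bar s_n.
$$

The alternative gives arm $k$ the target $\mu_k+d$ and the scale $s$, and keeps $\nu_k(1)$. The scale $s$ is at most a power of $\ell$, and it eventually exceeds $\sigma$.

The vector $W$ omits one dimension of the data, which we now restore. Let $W^\circ$ be $W$ with $Y_1$ replaced by $\nu_k(1)$. The pair $(Y_1,W^\circ)$ is in bijection with $(Y_1,\dots,Y_{n+1})$. Its components are independent, and $Y_1$ has the same law in both instances.

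We have $W^\circ\sim N(\mu_k\mathbf 1,M^\circ+\sigma^2I)$, where $M^\circ=D^\circ D^{\circ\top}$ and $D^\circ$ is $D$ without its first column. Here $M^\circ\preceq M$. Also $\det(GM^\circ G)=1$, because $GD^\circ$ is unit triangular.

Define $F^\circ$, $y_j^\circ$ and $\Psi^\circ$ using $M^\circ$ in place of $M$. By (4), $F^\circ(s)\le F(s)+1$. Moreover $\sum_jy_j^\circ(s)\ge\sum_jy_j(s)$. Hence $\Psi^\circ(s)\le\Psi(s)+1/2$.

In (7), the low-fidelity coordinates have $\rho_j\ge1-y_j^\circ(s)$, and $\rho-1-\log\rho$ decreases on $(0,1]$. By Lemma B.2,

$$
\mathbb EZ\le\Psi(s)+\frac12+\frac{nd^2}{2s^2}+\frac{md^2}2=(u+v+o(1))\,\ell.
$$

Lemma B.3 now gives $\mathbb P(N_k^{(L)}\le n,\ N_k^{(H)}\le m)\to0$.

Apply this to the finitely many pairs $(u,v)$ of positive multiples of a fixed $\varepsilon$ with $u+v<1$. With probability tending to one,

$$
\bigl(N_k^{(L)}/c_L\bigr)^{1/p}+\kappa N_k^{(H)}/c_H>1-3\varepsilon.
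$$

Dividing the two summands by their sum gives a feasible point of (2). It follows that $N_k^{(L)}+\kappa N_k^{(H)}\ge(1-3\varepsilon)^pc^\star(\Delta)$ on this event. Take expectations, let $\varepsilon\to0$, and sum over arms. ∎

**Proof of Theorem 5.4(b).** For $r<1/2$ this follows from Theorem 5.1(a).

For $r=1/2$, take $n=\lceil c\ell^3\rceil$ and $m=\lceil\ell/(2\Delta^2)\rceil$. Give the alternative Gaussian calibration errors with standard deviations $\varsigma_\tau=(1+\sigma)\min\{\tau,n\}^{1/3}$. These are nondecreasing, at least 1, and $O(\ell)$.

The upper induction in Lemma B.1(a) applies with $\varsigma_\tau$ in place of $s$. It gives

$$
\log\det\bigl(M^\circ+\operatorname{diag}(\varsigma_\tau^2)\bigr)-\log\det M^\circ\le2\sum_{\tau\le n}\varsigma_\tau h_\tau.
$$

By (7),

$$
\mathbb EZ\le\sum_{\tau\le n}\Bigl(\varsigma_\tau h_\tau+\frac{d^2}{2\varsigma_\tau^2}\Bigr)+\frac{md^2}2=O(n^{1/3})+\Bigl(\frac14+o(1)\Bigr)\ell.
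$$

This is at most $\ell/2$ for small $c$ and large $\Lambda$. By Lemma B.3, the arm costs at least $\min\{n,\kappa m\}$ with probability tending to one. ∎

**Proof of Proposition 5.5.** Fix $v\in(0,1)$, and take $n=\lceil c_H(\Delta)\rceil$ and $m=\lceil2v\ell/\Delta^2\rceil$. The alternative keeps the first $n+1$ proxy means and sets all later ones equal to its own target. It belongs to the class with scale $(n+1)^r=\Lambda^{o(1)}$.

Only the high-fidelity samples contribute to $Z$, so $\mathbb EZ=(v+o(1))\ell$. By Lemma B.3, the arm costs at least $v\,c_H(\Delta)$ with probability tending to one. Let $v\to1$. ∎

### B.3 Analysis of Algorithm 1

**Lemma B.4 (Evidence against every scale).** For each arm of a Gaussian instance there is a random variable $\Xi\ge1$ with $\mathbb P(\Xi>x)\le Ce^{-x}$ and the following property. Let $n\ge1$, $m\ge0$ and $t=\Xi+4\log(n+m+1)$. For all $s\ge0$, $\Delta\in(0,1]$, $\theta\ge\mu+\Delta$ and $\varepsilon\in(0,1)$,

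$$
\log\frac{\bar{\mathcal L}}{\mathcal L(\theta,s)}\ge(1-\varepsilon)\Bigl(J_n(\Delta)+\frac{m\Delta^2}2\Bigr)-\frac{C(1+\sigma^2)\Gamma_nt}{\varepsilon}.
$$

In addition, $|\mathbf 1^\top\Sigma_1^{-1}W/Q(1)-\mu|\le C\sqrt{(1+\sigma^2)t/n}$. The constant $C$ is absolute.

*Proof.* Let $V=W-\mu\mathbf 1$. In an eigenbasis of $M$, its coordinates are $\sqrt{\omega_j+\sigma^2}\,z_j$, with independent standard normal $z_j$. Lemma 1 of Laurent and Massart (2000) states that, for weights $b_j\ge0$ not all zero,

$$
\mathbb P\Bigl(\sum_jb_j(z_j^2-1)\ge2\|b\|_2\sqrt t+2\|b\|_\infty t\Bigr)\le e^{-t}.
$$

For $x\ge1$, $t=x+4\log(n+m+1)$ and each integer $1\le i\le300n$, consider the inequalities

$$
\sum_jy_j(i)(z_j^2-1)\le4\sqrt{\Psi(i)t}+2t,\qquad\sum_jz_j^2\le2n+3t,\qquad\sum_j\frac{z_j^2}{\omega_j}\le5\Gamma_nt,
$$

$$
|\mathbf 1^\top\Sigma_i^{-1}V|\le\sqrt{2t(1+\sigma^2)Q(i)},\qquad\Bigl|\sum_{j\le m}(X_j-\mu)\Bigr|\le\sqrt{2tm}.
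$$

Each fails with probability at most $2e^{-t}$. The first three follow from the quoted lemma, $\sum_j y_j^2\le4\Psi$ and Lemma B.1(b). The last two are Gaussian tail bounds, where the fourth uses $\Sigma_\sigma\preceq(1+\sigma^2)\Sigma_i$.

Summing over $n$, $m$ and $i$ bounds the total failure probability by $Ce^{-x}$. Let $\Xi$ be the least $x\ge1$ for which all the inequalities hold. The fourth inequality with $i=1$, together with Lemma B.1(c), proves the claim about the estimator.

The integrand defining $\bar{\mathcal L}$ is a Gaussian function of $\theta$ with precision $1+Q(0)+m\le n+m+2$. Therefore

$$
\bar{\mathcal L}\ge\frac{\mathcal L(\mu,0)\,e^{-\mu^2/2}}{\sqrt{n+m+2}}\ge\mathcal L(\mu,0)\,e^{-t}.
$$

Put $d=\theta-\mu\ge\Delta$. Then $2\log(\mathcal L(\mu,0)/\mathcal L(\theta,s))=E_L+E_H$, where

$$
E_L=F(s)+(V-d\mathbf 1)^\top\Sigma_s^{-1}(V-d\mathbf 1)-V^\top M^{-1}V,
$$

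$$
E_H=md^2-2d\sum_{j\le m}(X_j-\mu)\ge(1-\varepsilon)md^2-2t/\varepsilon.
$$

It remains to bound $E_L$.

*Case $s\le300n$.* Choose an integer $1\le i\le300n$ with $i-1\le s\le i$. Then $F(s)\ge F(i)-4\Gamma_n$ and $\Sigma_s^{-1}\succeq\Sigma_i^{-1}$. Also

$$
V^\top(M^{-1}-\Sigma_i^{-1})V=\sum_jy_j(i)z_j^2\Bigl(1+\frac{\sigma^2}{\omega_j}\Bigr)\le\sum_jy_j(i)+4\sqrt{\Psi(i)t}+2t+5\sigma^2\Gamma_nt.
$$

Consequently,

$$
E_L\ge2\Psi(i)-4\sqrt{\Psi(i)t}+d^2Q(i)-2d\sqrt{2t(1+\sigma^2)Q(i)}-4\Gamma_n-2t-5\sigma^2\Gamma_nt.
$$

Apply the arithmetic–geometric mean inequality to the two square roots, and use $\Gamma_n\ge1/2$. This gives $E_L\ge2(1-\varepsilon)J_n(\Delta)-C(1+\sigma^2)\Gamma_nt/\varepsilon$.

*Case $s>300n$.* Now $(s-1)h_n\ge e^5$, so $F(s)\ge5n-1$. Moreover $V^\top M^{-1}V\le2n+3t+5\sigma^2\Gamma_nt$. Hence $E_L\ge3n-4t-5\sigma^2\Gamma_nt$. This suffices, because $2J_n(\Delta)\le F(1)+Q(1)\le3n$. ∎

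**Proof of Theorem 5.1(b).**

*Selection condition.* For fixed $n$ and $m$, the ratio $\bar{\mathcal L}/\mathcal L(\mu,\sigma)$ has mean one. By Markov's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-1/\Lambda$ on which the true parameters of the best arm satisfy the inequality in (1) at all counts. By continuity in $\theta$, its index then always exceeds $\mu^\star$. The complement of $\mathcal E$ contributes at most 1 to the expected regret.

Work on $\mathcal E$. If a suboptimal arm is selected in step 4 with counts $(n+1,m)$, then some $\theta>\mu^\star$ satisfies the inequality in (1) for that arm. Lemma B.4 gives, for every $\varepsilon\in(0,1)$,

$$
(1-\varepsilon)\Bigl(J_n(\Delta)+\frac{m\Delta^2}2\Bigr)\le\ell+\frac{C(1+\sigma^2)\Gamma_n\bigl(\Xi+\log(n+m+1)\bigr)}\varepsilon.\tag{8}
$$

*Polynomial consistency.* Since $J_n(1)>0$ for every $n$, Lemma B.2 implies

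$$
J_n(\Delta)\ge\Delta^2J_n(1)\ge c\,\Delta^2\,\Gamma_n\,n^{r/2},\tag{9}
$$

where $c>0$ depends only on $r$. Put $S=2+\ell+\Xi+\sigma+1/\Delta$.

Low-fidelity queries occur only while $m=0$. With $\varepsilon=1/2$, (8) and (9) bound their number by a fixed power of $S$. Substituting this bound into (8) does the same for the high-fidelity count.

High fidelity is used only if $\hat u_k<1$, that is, if $c_H(\hat\Delta_k)<p\,c_L(\hat\Delta_k)$. Since $c_L(\hat\Delta_k)\le5\ell^3/\hat\Delta_k^2$, this requires $\kappa\le8\ell^2$.

The cost of the arm on $\mathcal E$ is therefore at most $S^{C_r}$, where $C_r$ depends only on $r$. The exponential tail of $\Xi$ gives polynomial consistency.

*Leading constant.* Fix the instance. Let $\mathcal G$ be the event that $\Xi\le(\log\ell)^2$ for every arm. Its complement has probability $O(e^{-(\log\ell)^2})$. By the cost bound above and Cauchy–Schwarz, $\mathcal E\setminus\mathcal G$ contributes $o(1)$ to the expected regret.

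The remaining estimates hold uniformly on $\mathcal E\cap\mathcal G$. Lemma B.4 gives $\hat\Delta_k=\Delta+o(1)$. Hence $c_L$ and $c_H$ are estimated up to factors $1+o(1)$, and

$$
\hat u_k^p\,c_L(\Delta)+(1-\hat u_k)\,c_H(\Delta)\le(1+o(1))\,c^\star(\Delta).\tag{10}
$$

Take $\varepsilon=1/\log\ell$ in (8). The counts are at most a power of $\ell$, so the last term is $O(\Gamma_n(\log\ell)^3)$. This is $o(J_n(\Delta))$ by (9), because $n\ge\sqrt\ell$. Thus $J_n(\Delta)+m\Delta^2/2\le(1+o(1))\ell$.

By Lemma B.2 and the monotonicity of $\bar J_n$, we have $J_n(\Delta)/\ell=(n/c_L)^{1/p}+o(1)$ uniformly over $\sqrt\ell\le n\le2^pc_L$. For larger $n$ the ratio is at least $2-o(1)$. At every selection, therefore,

$$
(n/c_L)^{1/p}+\kappa m/c_H\le1+o(1).\tag{11}
$$

If $\hat u_k=1$, the arm is never escalated. By (11) and (10), its cost is at most $(1+o(1))c_L\le(1+o(1))c^\star$.

If $\hat u_k<1$, its low-fidelity count is at most $\hat n_k+\sqrt\ell+3$. High-fidelity queries occur only when $n+1\ge\hat n_k$, so (11) bounds their cost by $(1-\hat u_k+o(1))c_H$. By (10), the total is at most $(1+o(1))c^\star+o(c_H)$. In this case $c_H=O(c_L)$, so $c_H=O(c^\star)$ and the last term is negligible.

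Multiplying by $\Delta_k$ and summing over arms completes the proof. ∎

## Appendix C. A complementary scheme for unknown steps and noise law

We prove Theorem 5.4(a). The vector $W=DY$ is still computed from the known steps $h_\tau$. If the true steps are larger, $W$ overcorrects the proxy's error, whereas $Y$ does not correct it at all. Whatever the sign of that error, one of the two is optimistic.

**The policy.** Let $B=\lceil30\ell\rceil$. For an arm with $n+1$ low-fidelity samples, put $b=\lfloor n/(4B)\rfloor$. Its low-fidelity index is $+\infty$ until $b\ge1$.

Once $b\ge1$, divide the last $2bB$ indices of $\{1,\dots,n\}$ into $B$ blocks of length $2b$. On the block $\{\tau_0+1,\dots,\tau_0+2b\}$, use the weights $w_{\tau_0+i}=\min\{i,2b-i\}/b^2$, extended by zero. They sum to one and satisfy $\|w\|^2\le1/b$. By (6),

$$
\|D^\top w\|^2\le\varrho_n^2:=\frac4b+\frac4{b^3h_n^2}.
$$

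The score of the block is

$$
\max\{\langle w,Y\rangle,\langle w,W\rangle\}+4\varrho_n.
$$

The low-fidelity index is the $\lceil B/4\rceil$-th largest score. After $m$ high-fidelity samples, the high-fidelity index is their mean plus $2\sqrt{\ell/m}$, or $+\infty$ if $m=0$.

The policy selects the arm for which the smaller of the two indices is largest. It queries high fidelity if the current counts satisfy $\kappa(N_k^{(H)}+1)\le N_k^{(L)}$, and low fidelity otherwise.

**Validity.** Put $e_\tau=\nu(\tau)-\mu$ and $\gamma_\tau=g_\tau/h_\tau\in[1,\chi]$. Then

$$
Y_\tau-\mu=e_\tau+\eta_\tau,\qquad W_\tau-\mu=(1-\gamma_\tau)e_\tau+\gamma_\tau\xi_\tau+(D\eta)_\tau.\tag{12}
$$

Condition on all $\xi_\tau$ and $\eta_\tau$ with $\tau\le\tau_0$. This determines $e_{\tau_0+1}$. It also determines all earlier scores, because the last weight in each block is zero.

Within the block, each $e_\tau$ is a nonnegative multiple of $e_{\tau_0+1}$ plus a linear form in fresh calibration errors. By (12), the conditional mean of $\langle w,Y\rangle-\mu$ is nonnegative if $e_{\tau_0+1}\ge0$, and that of $\langle w,W\rangle-\mu$ is nonnegative otherwise.

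In either statistic, the fresh calibration errors contribute a symmetric variable, and the observation noise has variance at most $\varrho_n^2$. By Chebyshev's inequality, the score is at least $\mu$ with conditional probability at least $1/2-1/16$. The Azuma–Hoeffding inequality then shows that the index is below $\mu$ with probability at most $\exp(-2B(3/16)^2)\le\Lambda^{-2}$.

The same bound holds for the high-fidelity index. A union bound over counts gives an event $\mathcal E$, of probability at least $1-2/\Lambda$, on which both indices of the best arm always remain at least $\mu^\star$.

**Width.** Every block lies in $(n/2,n]$. By (3) and (12), both statistics have unconditional bias at most $2\chi/n$.

The coefficient of $\xi_i$ in $e_\tau$ lies in $[0,\chi A_{\tau i}]$, where $A$ is the matrix from Lemma B.1(b). The coefficients of $\xi$ in either statistic are therefore bounded in absolute value, entry by entry, by $\chi^2A^\top w+\chi w$.

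For $n/2<\tau\le\tau'\le n$, (5) gives

$$
0\le(AA^\top)_{\tau\tau'}\le h_{\tau-1}(1-h_n)^{\tau'-\tau}\le2h_n(1-h_n)^{\tau'-\tau}.
$$

This symmetric submatrix has row sums at most 4, so $\|A^\top w\|\le2\|w\|$. After centering, each statistic is thus sub-Gaussian with variance proxy $9\chi^4\sigma^2/b+\varrho_n^2$.

For a suboptimal arm, set

$$
n_\ast=\frac{\chi^4(1+\sigma^2)\ell}{\Delta^2}+\Bigl(\frac{\ell^3}{\Delta^2}\Bigr)^{1/(3-4r)}.
$$

Let $n\ge C_0n_\ast$ for a large absolute constant $C_0$. Then $b\ge n/(8B)$ and $\varrho_n^2=O(\ell/n+\ell^3/n^{3-4r})$. Since $3-4r\ge1$, the variance proxy is $O(\Delta^2n_\ast/n)$. The bias plus $4\varrho_n$ is at most $\Delta/2$.

Each score therefore reaches $\mu^\star$ with probability at most $2e^{-cn/n_\ast}$, for an absolute $c>0$. By Markov's inequality applied to the number of such scores, the index reaches $\mu^\star$ with probability at most $8e^{-cn/n_\ast}$.

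**Regret.** On $\mathcal E$, an arm is selected only if both of its indices are at least $\mu^\star$. Summing the last bound over $n$ gives $\mathbb E[N_k^{(L)}\mathbf 1_{\mathcal E}]=O(n_\ast)$.

For $m\ge16\ell/\Delta^2$, the high-fidelity index reaches $\mu^\star$ with probability at most $e^{-m\Delta^2/8}$. Hence $\mathbb E[N_k^{(H)}\mathbf 1_{\mathcal E}]=O(\ell/\Delta^2)$.

The fidelity rule maintains $\kappa N_k^{(H)}\le N_k^{(L)}\le\kappa(N_k^{(H)}+1)+1$. The cost of the arm is therefore at most

$$
\min\bigl\{2N_k^{(L)},\ 2\kappa N_k^{(H)}+\kappa+1\bigr\}.
$$

Its expected cost on $\mathcal E$ is thus $O(\min\{n_\ast,\kappa\ell/\Delta^2\})$. The complement of $\mathcal E$ adds at most 2 to the expected regret, which the constant absorbs. Multiplying by the gaps and summing over arms proves Theorem 5.4(a). ∎
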